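# Nonadaptive Group Testing with Local Blocks: A Square-Root Law and the Cost of Serving Every Block Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the NEON design of Li and Mazumdar [LM24] for finding $K$ defectives among $N$ items, the tests are arranged in blocks of size $S=\Theta(\log K\log N)$, and each item enters only $C=O(1)$ blocks. We ask what such locality costs when the test matrix and the decoder are otherwise arbitrary. For $K=\Theta(N^\alpha)$, $0<\alpha<1$, we prove two results. (1) For every $C$ and $S$, the least number of noiseless tests is, up to a constant factor,
$$K\log N\cdot\exp\Big(\Theta\Big(\min\Big\{\frac{\log N}{C},\frac{\log^2N}{C^2S}\Big\}\Big)\Big).$$
Thus $O(K\log N)$ tests suffice if and only if $C\sqrt S=\Omega(\log N)$, and the block size of NEON has optimal order. The same formula holds under constant noise once $CS$ exceeds a constant multiple of $\log N$, and a condition of this order is necessary. (2) No single matrix with $O(K\log N)$ tests meets this law at all block sizes. It must lose a factor $\Omega(\sqrt{\log\log N})$ in $C$ at some block size, and a matrix whose columns are random Cantor sets loses no more. The Cantor schemes with $O(K\log N)$ tests tolerate both kinds of test errors and are decoded in time $K^{1+o(1)}$.

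## 1 Introduction

In *Group Testing (GT)*, a test on a pool of items reports whether the pool contains a defective. We study *non-adaptive probabilistic group testing (NAPGT)*: all pools are fixed beforehand, and the defective set must be found exactly with high probability. When $K=\Theta(N^\alpha)$, the optimal number of tests is $\Theta(K\log N)$, and in the noiseless case its leading constant is known [CGHL21].

Several schemes with fast decoders divide the tests into blocks of size $S$ and let each item enter $C$ of the blocks. Fast binary splitting [PS20, CN20] has $C=\Theta(\log N)$ and $S=1$. The basic Gacha scheme [GW23], designed for much smaller $K$, has $C,S=\Theta(\sqrt{\log N})$. NEON [LM24] lowers $C$ to a constant and raises $S$ to $\Theta(\log^2N)$. A block may be a plate, a laboratory or a page of memory, so one would like both parameters to be small. This suggests two questions. *Must the blocks of NEON be so long, and more generally, how many tests does each pair $(C,S)$ require? Can one matrix be optimal for every block size?*

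To our knowledge, the closest lower bounds concern the case $S=1$, in which each item enters at most $C$ tests. For $C=o(\log N)$, the optimum is then $CKN^{\Theta(1/C)}$ [GGJZ19], and sharper bounds appear in [GHP+22]. These bounds apply to blocks only through the column weight $CS$, so they give nothing beyond $\Omega(K\log N)$ when $CS\ge\log N$. Blocks have also been studied for Bloom filters. Putze, Sanders and Singler [PSS09] analyze specific random constructions and the loss caused by overloaded blocks. Damaschke and Schliep [DS18] ask for the best bit patterns within a block, relate the problem to GT, and give partial structural results. Pagh, Wei, Yi and Zhang [PWYZ10] study hash tables that serve every block size.

In this paper we answer both questions. A single lower bound, valid for all matrices and for any collection of block sizes, shows that the costs of different block sizes add up. A single family of constructions gives the matching upper bounds. The following table lists some consequences in the noiseless case.

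| Shape | $C$ | $S$ | Least number of tests over all matrices of this shape |
|---|---|---|---|
| Binary splitting | $\Theta(\log N)$ | $1$ | $\Theta(K\log N)$ |
| Intermediate | $\Theta(\sqrt{\log N})$ | $\Theta(\log N)$ | $\Theta(K\log N)$ |
| NEON | $\Theta(1)$ | $\Theta(\log^2N)$ | $\Theta(K\log N)$ |
| Shortened NEON, $1\ll t\le\log N$ | $\Theta(1)$ | $\Theta(\log^2N/t)$ | $e^{\Theta(t)}K\log N$ |
| Basic Gacha | $\Theta(\sqrt{\log N})$ | $\Theta(\sqrt{\log N})$ | $e^{\Theta(\sqrt{\log N})}K$ |

Our noisy schemes with $O(K\log N)$ tests are decoded in time $K^{1+o(1)}$. For comparison, [PST23] and [LM24] use $O(\epsilon^{-1}K\log N)$ tests to reach time about $K^{1+\epsilon}$ under symmetric noise, with no locality constraint.

**Organization.** Section 2 gives the model and background. Section 3 proves the lower bound, Theorem 3.5.1. Section 4 develops the Cantor scheme and ends with Theorem 4.3.1. Section 5 answers the first question in Theorem 5.3.1, and Section 6 answers the second in Theorem 6.2.1.

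## 2 Preliminaries

### 2.1 Group Testing with local blocks

Throughout, $K=\Theta(N^\alpha)$ for a fixed $0<\alpha<1$, $N$ is large, $\log$ is the natural logarithm, and $\ell:=\log N$. We identify the column of item $x$ with the set $T_x\subseteq[M]$ of tests containing $x$. A set of items *covers* a set of tests if the union of their columns contains it.

The defective set $\mathcal D$ is a uniformly random $K$-subset of $[N]$. This is within $o(1)$ in total variation of the prior in [LM24], which is uniform on sets of size at most $K$. Our randomized constructions work for each fixed set of size at most $K$.

In the *$(\rho,\rho')$-Binary Asymmetric Channel (BAC)*, negative results flip with probability $\rho$ and positive results flip with probability $\rho'$, all independently. Here $\rho,\rho'\ge0$ are constants with $\Delta:=1-\rho-\rho'>0$. Implied constants may depend on $\alpha,\rho,\rho'$. Decoding time is measured on a word RAM that can look up the random choices defining the matrix.

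A matrix is **$(C,S)$-local** if its tests can be partitioned into blocks of at most $S$ tests so that every column meets at most $C$ blocks. Let $M^*(C,S)$ be the least number of tests in a $(C,S)$-local matrix for which some decoder succeeds with probability at least $1/2$.

A **profile** is a sequence $C_0\ge C_1\ge\cdots$ in $\{1,2,\dots,\infty\}$. A matrix *has* this profile if it is $(C_j,2^j)$-local for every $j$. The partitions for different $j$ may be unrelated. We associate two sums with a profile:
$$\mathcal E:=\sum_{j\ge0}\frac{\ell^2}{C_j^2\,2^j},\qquad X:=\sum_{j\ge0}\min\Big\{2^j,\frac{\ell^2}{C_j^2\,2^j}\Big\}.$$
Since $C_j\ge1$, we always have $X\le4\ell$.

| Symbol | Meaning |
|---|---|
| $N,K,M$ | Numbers of items, defectives and tests |
| $\ell$ | $\log N$ |
| $C,S$ | Blocks per item and tests per block |
| $C_j$ | Blocks per item at block size $2^j$ |
| $\mathcal E,X$ | The sum and truncated sum of a profile |
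| $\Delta$ | $1-\rho-\rho'$ |

### 2.2 Background

#### 2.2.1 Disguised items

An item is *disguised* if the defectives other than itself cover its column. Exchanging a disguised defective with a disguised non-defective changes no test result. This obstruction underlies the lower bounds of [Ald19, CGHL21, GHP+22], and we borrow from [CGHL21] the device of passing to a random subpopulation.

A standard tool here is Harris's inequality [Har60]: increasing events of independent variables are positively correlated. Applied to one test at a time, it cannot detect blocks. Our main task is to show that, in every local matrix, a single defective can cover many tests of a column at once.

#### 2.2.2 Tools for the construction

Hashing items into groups with $O(\log N)$ defectives each is used in [LNNT16, GW23, LM24]. Recovering an item from lists of Reed–Solomon symbols follows [INR10, GW23]. Accepting an item when enough of its tests are positive is the rule of [CJSA14]. The sum $\mathcal E$ resembles the resistance sums that govern percolation on trees [Lyo92], although we use no result from that theory.

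We use Hoeffding's inequality in the following form. A sum of $m$ independent $\{0,1\}$ variables deviates from its mean by at least $\delta m$ in a given direction with probability at most $e^{-2\delta^2m}$.

## 3 Lower bound: arbitrary local matrices

A decoder can simulate noise, so in this section we assume that the tests are noiseless.

### 3.1 A first example

This example serves only as motivation. Suppose that each item picks $C$ random blocks and $\sqrt S$ random tests in each. If about $\sqrt S$ other defectives land in one of these blocks, a constant fraction of its tests are positive. The item's tests there are then all covered with probability $e^{-O(\sqrt S)}$.

If the mean load of a block is $e^{-\Lambda}\sqrt S$, such an overload has probability about $e^{-\Lambda\sqrt S}$. For bounded $\Lambda$, the item is therefore disguised with probability $e^{-O(C\sqrt S)}$. This must be below $1/K$, which suggests the condition $C\sqrt S=\Omega(\log N)$. The proof below assumes neither randomness nor regularity of the matrix.

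### 3.2 Choice of parameters and scales

Fix a matrix with profile $(C_j)$, and a partition $\mathcal P_j$ witnessing its locality for each $j$. Let $\eta:=\min\{\alpha/4,(1-\alpha)/2\}$. We choose $\epsilon\in(0,1)$ small in terms of $\alpha$, and then $X_0$ large in terms of $\epsilon$. Until Theorem 3.5.1, we assume
$$X\ge X_0,\qquad M\le K\ell\,2^{\Lambda/2},\qquad\text{where }\Lambda:=\epsilon^2X/24. \tag{1}$$

Write $W_j:=1/(C_j^22^j)$. We keep only the finite set of scales
$$\mathcal J:=\big\{j:\ 2^j\ge X/8\ \text{ and }\ \ell^2W_j\ge X^{3/2}2^{-j/2}/40\big\}.$$
Scales violating the first condition contribute less than $X/4$ to $X$. The other discarded scales contribute at most $\frac{\sqrt8\,X}{40(1-2^{-1/2})}<X/4$. Hence
$$W:=\sum_{j\in\mathcal J}W_j\ge\frac{X}{2\ell^2}. \tag{2}$$

For the rest of this section, let $j_0:=\min\mathcal J$, $C:=C_{j_0}$, $S:=2^{j_0}$ and $\sigma:=S/X\ge1/8$. The condition $j_0\in\mathcal J$ gives $CX\le7\ell\sigma^{-1/4}$. In particular $\sigma\le(7\ell)^4$, and every column has size at most $CS\le7\ell\sigma^{3/4}\le(7\ell)^4$. Also $\Lambda\le S$. For small $\epsilon$ we have, uniformly in $\sigma\ge1/8$,
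$$C\Lambda\Big(2+\log\frac S\Lambda\Big)\le\frac{7\epsilon^2\ell}{24}\,\sigma^{-1/4}\Big(2+\log\frac{24\sigma}{\epsilon^2}\Big)\le\frac{\epsilon\ell}2. \tag{3}$$

### 3.3 Overlap of two local sets

The first lemma shows that locality forces large intersections, however the columns are designed.

**Lemma 3.3.1.** *Let $r\ge C\Lambda$ and $\zeta\ge(\epsilon\ell/r)^2$. Let $R$ be a random set of at least $r$ tests that is always contained in some column, and let $R'$ be an independent copy. Then*
$$\mathbb E\big[(1+\zeta)^{2|R\cap R'|}-1\big]\ge\frac{\zeta r^2\,2^\Lambda}{4M}.$$

*Proof.* For tests $a,b$, define
$$\varphi(a,b):=\frac{\Lambda}{rW}\sum_{j\in\mathcal J}\frac{\mathbf 1\{a,b\text{ lie in the same block of }\mathcal P_j\}}{C_j2^j}.$$
Since $1/(C_j2^j)=C_jW_j\le CW_j$, we have $\varphi\le C\Lambda/r\le1$.

By Cauchy–Schwarz, at least $|R|^2/C_j$ ordered pairs of $R$ lie in a common block of $\mathcal P_j$. Therefore $\sum_{a,b\in R}\varphi(a,b)\ge\Lambda|R|^2/r\ge\Lambda|R|$. Using $1+t\ge2^t$ on $[0,1]$, and then Jensen's inequality, we obtain
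$$\sum_{a\in R}\ \prod_{b\in R\setminus\{a\}}(1+\varphi(a,b))\ge\frac12\sum_{a\in R}2^{\sum_{b\in R}\varphi(a,b)}\ge\frac{r2^\Lambda}2. \tag{4}$$

A block of $\mathcal P_i$ and a block of $\mathcal P_j$ share at most $2^{\min(i,j)}$ tests. So for every $a$,
$$\sum_b\varphi(a,b)^2\le\frac{\Lambda^2}{r^2W^2}\sum_{i,j\in\mathcal J}\sqrt{W_iW_j}\;2^{-|i-j|/2}\le\frac{6\Lambda^2}{r^2W}\le\frac{\zeta\Lambda}2. \tag{5}$$
The middle step uses $\sqrt{W_iW_j}\le(W_i+W_j)/2$ and $\sum_{d\in\mathbb Z}2^{-|d|/2}<6$. The last step uses (2) and the definition of $\Lambda$.

For a test $a$ and a possibly empty set of tests $Q\not\ni a$, let
$$f(a,Q):=\mathbb P(Q\cup\{a\}\subseteq R),\qquad g(a,Q):=\prod_{b\in Q}\varphi(a,b).$$
Taking expectations in (4) gives $\sum_{a,Q}fg\ge r2^\Lambda/2$. By (5),
$$\sum_{a,Q}\zeta^{-|Q|}g^2=\sum_a\prod_{b\ne a}\big(1+\varphi(a,b)^2/\zeta\big)\le Me^{\Lambda/2}\le M2^\Lambda.$$
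Put $Z:=|R\cap R'|$. Cauchy–Schwarz now yields
$$\mathbb E\big[Z(1+\zeta)^{Z-1}\big]=\sum_{a,Q}\zeta^{|Q|}f^2\ge\frac{(r2^\Lambda/2)^2}{M2^\Lambda}=\frac{r^22^\Lambda}{4M}.$$
Finally, $\zeta Z\le(1+\zeta)^Z-1$ implies $\zeta Z(1+\zeta)^{Z-1}\le(1+\zeta)^{2Z}-1$. ∎

### 3.4 Covering a column

Let $V$ be any set of $N':=\lfloor KN^\eta\rfloor$ items, and let $p:=K/(4N')$. Give each item of $V$ an independent Poisson clock of rate $p$. An item is *marked* if its clock rings during $[0,2]$.

**Lemma 3.4.1.** *For at least $N'/2$ items $x\in V$, the marked items other than $x$ cover $T_x$ with probability at least $N^{-\eta/2}$.*

*Proof.* We use the rings in $[0,1]$ to leave fewer than $C\Lambda$ tests uncovered, and the rings in $(1,2]$ to cover the rest.

**Step 1: Few columns contain a set on which progress is slow.** For $i\ge0$, define
$$r_i:=2^iC\Lambda,\qquad u_i:=\frac{\epsilon\ell}{r_i},\qquad\zeta_i:=\max\{u_i^{3/2},u_i^{5/2}\}\ge u_i^2,\qquad z_i:=(1+\zeta_i)^2.$$
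Call a set $R$ with $r_i\le|R|<2r_i$ *slow of class $i$* if
$$p\sum_{y\in V}\big(z_i^{|R\cap T_y|}-1\big)<\ell.$$

Suppose that $n_i>0$ items $x\in V$ have a slow set $R_x\subseteq T_x$ of class $i$. In the inequality defining slowness, keep only these $n_i$ items $y$, replace $T_y$ by $R_y$, and average over $x$. Lemma 3.3.1, applied to $R_x$ for a uniformly random such $x$, gives
$$\ell>\frac{pn_i\zeta_ir_i^22^\Lambda}{4M}.$$
We have $\zeta_ir_i^2=\epsilon^2\ell^2\max\{u_i^{1/2},u_i^{-1/2}\}$ and $\sum_i\min\{u_i^{1/2},u_i^{-1/2}\}\le7$. Hence, by (1) and for large $X_0$,
$$\sum_in_i\le\frac{28M}{p\epsilon^2\ell\,2^\Lambda}\le\frac{112N'}{\epsilon^22^{\Lambda/2}}\le\frac{N'}4.$$

**Step 2: A column with no slow subset can be almost covered.** Let $i(s)$ be the least $i\ge0$ with $s<2r_i$, and put $F(r):=\prod_{s=1}^rz_{i(s)}^{-1}$. For every integer $r\ge0$,
$$-\log F(r)\le\sum_i2r_i\log z_i=4\epsilon\ell\sum_i\frac{\log(1+\zeta_i)}{u_i}\le A_1\epsilon\ell,$$
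where $A_1$ is an absolute constant. Indeed, the summand is at most $u_i^{1/2}$ when $u_i\le1$, and at most $\log(2u_i^{5/2})/u_i$ otherwise. Since $z_i$ decreases with $i$, we also have $F(r-t)\ge F(r)z_{i(r)}^t$ for $0\le t\le r$.

Let $\tau$ be an independent exponential time of rate $\ell$. Let $v(R)$ be the probability that the items ringing before $\tau$ leave fewer than $r_0$ tests of $R$ uncovered. We claim that $v(R)\ge F(|R|)$ whenever $R$ has no slow subset.

If $|R|<r_0$, then $v(R)=1$. Otherwise, let $U$ be the set of items in $V$ whose columns meet $R$. Condition on which happens first: the time $\tau$, or a ring of one of the items in $U$. By memorylessness and induction on $|R|$,
$$v(R)=\frac{p\sum_{y\in U}v(R\setminus T_y)}{\ell+p|U|}\ge F(|R|)\cdot\frac{p\sum_{y\in U}z_{i(|R|)}^{|R\cap T_y|}}{\ell+p|U|}\ge F(|R|).$$
The last step holds because $R$ is not slow. This proves the claim.

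Now $\mathbb P(\tau>1)=N^{-1}$. So a column with no slow subset has fewer than $C\Lambda$ uncovered tests at time $1$ with probability at least $N^{-A_1\epsilon}-N^{-1}$.

**Step 3: Few columns contain a small set that is hard to cover.** Call a set $R$ with $|R|<C\Lambda$ *hard* if the items ringing in $(1,2]$ cover it with probability less than $N^{-\epsilon}$. Suppose that $n\ge N'/4$ items $x\in V$ have a hard set $R_x\subseteq T_x$.

Divide each $R_x$ into its nonempty intersections with the blocks of $\mathcal P_{j_0}$. There are at most $C$ of these *pieces*. Let $n(P)$ be the number of these items for which $P$ is a piece. Each such item covers $P$, so $P$ is covered with probability at least
$$1-e^{-pn(P)}\ge\Big(1+\frac1{pn(P)}\Big)^{-1}.$$

Put $\omega_P:=e^{-2\Lambda}(\Lambda/S)^{|P|}\le1$. Summing over all subsets of all blocks gives
$$\sum_P\omega_P\le Me^{-2\Lambda}(1+\Lambda/S)^S\le Me^{-\Lambda}.$$
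For $0<\omega\le1$ and $t\ge0$, we have $\log(1+t)\le\log(1/\omega)+\omega t$. Applying Harris's inequality to the pieces, we obtain
$$\begin{aligned}\frac1n\sum_x-\log\mathbb P(R_x\text{ is covered})&\le\frac1n\sum_x\ \sum_{P\text{ a piece of }R_x}\Big(\log\frac1{\omega_P}+\frac{\omega_P}{pn(P)}\Big)\\&\le C\Lambda\Big(2+\log\frac S\Lambda\Big)+\frac{Me^{-\Lambda}}{pn}.\end{aligned}$$
By (1), (3) and $pn\ge K/16$, this is at most $\epsilon\ell/2+16\ell\,2^{\Lambda/2}e^{-\Lambda}\le\epsilon\ell$ for large $X_0$. That contradicts hardness. Hence fewer than $N'/4$ columns in $V$ contain a hard set.

**Conclusion.** At least $N'/2$ columns in $V$ contain neither a slow set nor a hard set. The two time intervals are independent, so the marked items cover each such column $T_x$ with probability at least $(N^{-A_1\epsilon}-N^{-1})N^{-\epsilon}$. Take $(A_1+1)\epsilon\le\eta/4$, and subtract the probability $O(N^{-\eta})$ that $x$ itself is marked. ∎

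### 3.5 Error probability analysis

It remains to show that many items are disguised simultaneously. Call the items of Lemma 3.4.1 *good*. Call a test *heavy* if it contains more than $\ell^2/p$ items of $V$, and *light* otherwise. Each item is marked with probability at least $p$, and $M=N^{O(1)}$ by (1). By the Chernoff bound, with probability $1-o(1)$ every heavy test contains at least two marked items.

Let $E_x$ be the event that every light test of $T_x$ contains a marked item other than $x$. Let $Y$ count the good items for which $E_x$ holds, and let $Y'$ count those among them that are marked. Since $E_x$ is independent of the mark of $x$,
$$\mathbb EY\ge\tfrac12N'N^{-\eta/2},\qquad\mathbb EY'\ge p\,\mathbb EY\ge\tfrac18KN^{-\eta/2}.$$

An item shares light tests with at most $CS\ell^2/p=N^{\eta+o(1)}$ items of $V$. Each indicator in $Y$ or $Y'$ is therefore independent of all but $N^{2\eta+o(1)}$ of the others. So each variance is at most $N^{2\eta+o(1)}$ times the corresponding mean. As $\alpha\ge4\eta$, Chebyshev's inequality gives $Y\ge KN^{\eta/2}/5$ and $Y'\ge1$ with probability $1-o(1)$.

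Now choose $V$ uniformly at random. The expected number of marked items is at most $K/2$, so with probability $1-o(1)$ there are at most $K$. Extend the marked set uniformly to a $K$-subset $\mathcal D$ of $V$. In the exceptional case, take a uniform $K$-subset of $V$ instead. By symmetry, $\mathcal D$ is a uniform $K$-subset of $[N]$.

Adding defectives preserves disguise. Thus, with probability $1-o(1)$, there is a disguised defective and there are at least $Y-K\ge K$ disguised non-defectives. In that event, at least $K$ equally likely sets give the observed results. Every decoder therefore succeeds with probability $o(1)$.

This settles the case $X\ge X_0$. For $X<X_0$, we use the counting bound: the success probability is at most $2^M/\binom NK$, and $\log\binom NK=\Omega(K\ell)$. We have proved the main theorem of this section.

**Theorem 3.5.1.** *(Lower bound) There is $c=c(\alpha)>0$ with the following property. If a matrix has profile $(C_j)$ and*
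$$M\le c\,e^{cX}K\log N,$$
*then every decoder succeeds with probability $o(1)$. The bound is uniform over profiles and matrices, so it also applies to randomized designs.*

## 4 Cantor scheme: $(\rho,\rho')$-Binary Asymmetric Channel

### 4.1 Testing procedure

Let $w$ be the power of two with $48\ell/\Delta^2\le w<96\ell/\Delta^2$. Every column will have size $w$. The tests form $G:=\lceil16K/(\Delta w)\rceil$ *groups* of $2^h$ consecutive tests. Each group is the set of leaves of a binary tree, so that a node at level $j$ is an interval of $2^j$ tests.

A *schedule* declares each level $1,\dots,h$ to be a *split* level or a *choice* level, with exactly $\log_2w$ split levels. A random *pattern* under a node is generated by occupying that node and descending as follows:

- An occupied node at a split level occupies both of its children.
- An occupied node at a choice level occupies one child, chosen uniformly and independently.

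The pattern is the set of occupied leaves, a finite random Cantor set. A *plain column* is a pattern under the root of a uniformly random group.

Let $w_j$ be the size of a pattern under a level-$j$ node. A plain column occupies exactly $c_j:=w/w_j$ nodes at level $j$. Define $\theta_0:=1$ and
$$\theta_j:=\begin{cases}2\theta_{j-1}&\text{at a split level},\\ \log\frac{1+e^{\theta_{j-1}}}2&\text{at a choice level}.\end{cases}$$
The schedule is *admissible* if $\theta_h\le1$. We assume admissibility throughout this section.

For fast decoding, half of each column will encode the name of its item. Let $n$ be the least power of two that is at least $\sqrt{\ell/\log\ell}$. Let $q$ be the least power of two that is at least $N^{2/n}$. Use the binary digits of each item $x$ as the coefficients of a polynomial $f_x$ over $\mathbb F_q$ of degree less than $n/2$. Fix distinct points $\xi_1,\dots,\xi_n\in\mathbb F_q$.

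Fix a level $g$ with $c_g=2n$, and let $d:=w_g=w/(2n)$. The *index* of a level-$g$ node is the sequence of left and right turns taken at split levels on the path from its root. Number the indices $1,\dots,2n$. A plain column occupies exactly one node of each index.

**Algorithm 1 (Test matrix).**

1. For each level-$g$ node $v$ of index at most $n$ and each $\lambda\in\mathbb F_q$, draw an independent pattern $\pi(v,\lambda)$ under $v$.
2. For each item $x$, independently choose a group and descend to level $g$ as above. Let $v_i$ be the occupied node of index $i$.
3. For $i\le n$, put $x$ in the tests of $\pi(v_i,f_x(\xi_i))$.
4. For $i>n$, put $x$ in the tests of a fresh independent pattern under $v_i$. These $w/2$ tests form the *check set* of $x$.

The resulting matrix is $(c_j,2^j)$-local for every $j\le h$.

### 4.2 Decoding algorithm description and analysis

A set $R$ of tests *passes* if at least $(\rho+\Delta/2)|R|$ of its tests read positive. The *exhaustive decoder* returns all items whose check sets pass. When $2^h\le\ell^3$, we use the following faster decoder.

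**Algorithm 2 (Decoding).** In each group:

1. For each $i\le n$, list the pairs $(v,\lambda)$ such that $v$ has index $i$ and $\pi(v,\lambda)$ passes.
2. For each choice of $n/2$ indices and one listed pair for each of them, interpolate the polynomial through the corresponding points $(\xi_i,\lambda)$.
3. If this polynomial belongs to an item whose check set passes, return that item.

The *type* of a test is the sequence of turns taken at all split levels on the path to it. A *transversal* is a set of tests of distinct types within one group. A union of patterns under level-$g$ nodes of distinct indices in one group is a transversal.

**Lemma 4.2.1.** *If $R$ is a fixed transversal and $T$ is a plain column, then $\mathbb Ee^{|R\cap T|}\le\exp\big(2|R|/(wG)\big)$.*

*Proof.* We show by induction that if $R$ is a transversal under a level-$j$ node and $P$ is a pattern under that node, then
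$$\mathbb Ee^{|R\cap P|}\le\exp(\theta_j|R|/w_j).$$
This is clear for $j=0$. At a split level, multiply the bounds for the two children and use $\theta_j/w_j=\theta_{j-1}/w_{j-1}$.

At a choice level, $w_j=w_{j-1}$. Let the children contain $u_0w_j$ and $u_1w_j$ tests of $R$. Types are distinct, so $u:=u_0+u_1\le1$. With $s:=e^{\theta_{j-1}}\ge1$, the expectation is at most
$$\frac{s^{u_0}+s^{u_1}}2\le\frac{1+s^u}2\le\Big(\frac{1+s}2\Big)^u.$$
The first inequality is $(s^{u_0}-1)(s^{u_1}-1)\ge0$, and the second is concavity of $t\mapsto t^u$. This completes the induction.

Since $\theta_h\le1$ and $|R|\le w$, we conclude that
$$\mathbb Ee^{|R\cap T|}\le1+\frac{e^{|R|/w}-1}G\le1+\frac{2|R|}{wG}.\qquad∎$$

The columns of Algorithm 1 share the table $\pi$, so they are not independent. We handle this by a coupling. Fix $\mathcal D$ with $|\mathcal D|\le K$, and draw independent plain columns $T'_y$ for $y\in\mathcal D$. Use $T'_y$ for the descent of $y$ to level $g$ and for its check set.

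Call a pair $(v,\lambda)$ *true* if some defective uses it in Step 3 of Algorithm 1, and *false* otherwise. For a true pair, copy $\pi(v,\lambda)$ from $T'_y$, where $y$ is the first defective that uses it. For a false pair, copy it from an independent complete table $\pi'$. This produces the distribution of Algorithm 1, and every truly positive test lies in $\bigcup_{y\in\mathcal D}T'_y$.

**Lemma 4.2.2.** *A transversal $R$ of fixed size, chosen independently of the $T'_y$ and of the noise, passes with probability at most $2e^{-\Delta^2|R|/8}$.*

*Proof.* By Lemma 4.2.1 and the choice of $G$,
$$\mathbb E\exp\Big(\sum_{y\in\mathcal D}|R\cap T'_y|\Big)\le e^{\Delta|R|/8}.$$
By Markov's inequality, at least $\Delta|R|/4$ tests of $R$ are truly positive with probability at most $e^{-\Delta|R|/8}$. Otherwise, the conditional expected fraction of positive readings is at most $\rho+\Delta/4$. Hoeffding's inequality then bounds the probability of passing by $e^{-\Delta^2|R|/8}$. ∎

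There are three ways to return a wrong set.

**Error 1: The check set of a non-defective passes.** By Lemma 4.2.2, this has probability at most $2e^{-\Delta^2w/16}\le2N^{-3}$ for each item.

**Error 2: The check set of a defective fails.** Each of its tests reads positive with probability $\rho+\Delta$. Failure therefore has probability at most $e^{-\Delta^2w/4}\le N^{-12}$.

**Error 3: Algorithm 2 never interpolates some defective.** Given the matrix, the $n$ encoding patterns of a defective fail independently, each with probability at most $e^{-\Delta^2d/2}$. More than $n/2$ of them must fail for this error to occur. This has probability at most $2^ne^{-\Delta^2w/8}=N^{-6+o(1)}$.

A union bound gives total error probability $O(N^{-2})$.

### 4.3 Summary of the Cantor scheme

*Number of tests.* We have $M=G2^h=O(K2^h/w)$.

*Decoding complexity.* Suppose $2^h\le\ell^3$. The mean number of defectives in a group is at most $w/16$. By the Chernoff bound, every group has at most $w$ defectives except with probability at most $G2^{-w}=o(1)$. In that case, each list contains at most $w$ true pairs.

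Fix a group, and let $F_i$ be the number of false pairs in its $i$-th list. For $I\subseteq[n]$, there are at most $(2^hq)^{|I|}$ ways to choose one pair for each index in $I$. If the chosen pairs are all false and all listed, then the union of their $\pi'$-patterns passes. Lemma 4.2.2 gives
$$\mathbb E\prod_{i\in I}F_i\le2\big(2^hq\,e^{-\Delta^2d/8}\big)^{|I|}\le2,$$
because $2^hq\le2\ell^3N^{2/n}\le N^{3/n}\le e^{\Delta^2d/8}$. Expanding the products, we get
$$\mathbb E\sum_{|I|=n/2}\ \prod_{i\in I}(w+F_i)\le2^{n+1}(w+1)^{n/2}=e^{O(\sqrt{\ell\log\ell})}.$$

When the group has at most $w$ defectives, the sum inside the expectation bounds the number of interpolations. Each interpolation and check takes time $\ell^{O(1)}$, and building the lists takes time $q\ell^{O(1)}$ per group. Summing over the $G\le K$ groups and applying Markov's inequality with an extra factor $\ell$ proves the following.

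**Theorem 4.3.1.** *(Cantor scheme) For every admissible schedule, Algorithm 1 uses $O(K2^h/\log N)$ tests and is $(c_j,2^j)$-local for every $j\le h$. Under the $(\rho,\rho')$-BAC, the exhaustive decoder has error probability $O(N^{-2})$. If $2^h\le\log^3N$, then with probability $1-o(1)$, Algorithm 2 recovers the defective set in time*
$$Ke^{O(\sqrt{\log N\log\log N})}=K^{1+o(1)}.$$

## 5 One block size: the square-root law

For positive integers $C,S$, write
$$\Xi:=\min\Big\{\frac\ell C,\frac{\ell^2}{C^2S}\Big\}.$$

### 5.1 Choice of the schedule

Suppose first that $CS\ge4w$. Round $C$ and $S$ down to powers of two. If now $C^2S>w^2$, decrease them further: use $(w,1)$ if $C\ge w$, and $(C,w^2/C^2)$ otherwise. After these changes, $C\le w\le CS$. Moreover, $m:=w^2/(C^2S)$ is a positive integer with $m=O(1+\Xi)$, where $\Xi$ refers to the original parameters.

A run of $t$ choice levels divides $e^\theta-1$ by $2^t$, and $\theta\le e^\theta-1$. Reading upward from the leaves, we use the following four runs.

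| Run | Number of levels | Bound on $\theta$ after the run |
|---|---|---|
| Choice | $\log_2(CS/w)$ | $2w/(CS)$ |
| Split | $\log_2(w/C)$ | $2m$ |
| Choice | $\log_2(C8^m)$ | $e^{2m}/(C8^m)\le1/C$ |
| Split | $\log_2C$ | $1$ |

The schedule is admissible, and $c_{\log_2S}=C$. Its plain columns are essentially those of a Bloom filter with several blocks per item [PSS09]. Since $2^h=w^28^m/m$, Theorem 4.3.1 gives $M=O(8^mK\ell)$. If $\Xi=O(1)$, then $2^h\le\ell^3$ and the fast decoder applies.

Suppose next that $CS<4w$ and there is no noise. Then $\Xi=\Theta(\ell/C)$, and a standard sparse design suffices (compare [GGJZ19]). Take $C$ rounds of $\lceil KN^{2/C}\rceil$ tests, and put each item in one random test per round. Return the items whose tests are all positive. A non-defective is returned with probability at most $N^{-2}$, and $M=O(K\ell e^{2\ell/C})$.

### 5.2 Short columns under noise

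The following routine lemma shows that the restriction $CS=\Omega(\log N)$ cannot be removed under noise.

**Lemma 5.2.1.** *If $(\rho,\rho')\ne(0,0)$, there is $c>0$ such that every matrix whose columns have size at most $c\ell$ has success probability $o(1)$, whatever its number of tests.*

*Proof.* Let $\mu$ be the least nonzero number among $\rho,\rho',1-\rho,1-\rho'$. Choose $c$ so that $\mu^{2c\ell}\ge K^{-1/2}$. Exchanging a defective with a non-defective changes at most $2c\ell$ noiseless results. It therefore multiplies the likelihood of the readings either by zero or by at least $K^{-1/2}$.

It suffices to find, with probability $1-o(1)$, at least $K$ exchanges with nonzero likelihood. The posterior probability of the true set is then at most $K^{-1/2}$, so every decoder succeeds with probability at most $K^{-1/2}+o(1)$. If $\rho,\rho'>0$, every exchange qualifies.

If $\rho=0$, consider for each defective the tests that contain no other defective. These sets are disjoint, and each reads entirely negative with probability at least $K^{-1/4}$. With probability $1-o(1)$ one of them does. That defective can be exchanged with any non-defective.

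If $\rho'=0$, note that there are at most $cN\ell$ nonempty tests. With probability $1-o(1)$, all tests with more than $\ell^2N/K$ items contain a defective. Greedily select $\Omega(K/\ell^3)$ items, no two of which share any of the remaining tests. With probability $1-o(1)$, at least half of them are non-defective. Given such a defective set, their columns read entirely positive independently, each with probability at least $K^{-1/4}$. With probability $1-o(1)$ one of them does, and it can be exchanged with any defective. ∎

### 5.3 Summary for one block size

A $(C,S)$-local matrix has the profile with $C_j=C$ for $2^j\ge S$ and $C_j=\infty$ otherwise. The least $j$ with $2^j\ge\max\{S,\ell/C\}$ contributes at least $\Xi/2$ to $X$. Also, $\Xi=O(1)$ is equivalent to $C\sqrt S=\Omega(\ell)$. Combining Theorem 3.5.1 with the preceding two subsections answers the first question.

**Theorem 5.3.1.** *(Square-root law) There are constants $c,A>0$, depending only on $\alpha,\rho,\rho'$, such that the following hold for large $N$.*

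1. *In the noiseless case, for all $C,S\ge1$,*
$$c\,e^{c\Xi}K\log N\le M^*(C,S)\le A\,e^{A\Xi}K\log N.$$
*In particular, $M^*(C,S)=O(K\log N)$ if and only if $C\sqrt S=\Omega(\log N)$.*
2. *If $(\rho,\rho')\ne(0,0)$, the same bounds hold whenever $CS\ge A\log N$, while $M^*(C,S)=\infty$ whenever $CS\le c\log N$.*
3. *If $CS\ge A\log N$ and $C\sqrt S=\Omega(\log N)$, there is a $(C,S)$-local scheme with $O(K\log N)$ tests and decoding time $K^{1+o(1)}$.*

*The success probability is $o(1)$ below the lower bounds, and $1-o(1)$ for the schemes attaining the upper bounds.*

## 6 All block sizes at once

By Theorem 5.3.1, a matrix with $O(K\log N)$ tests that is tuned to block size $S$ needs only $O(\lceil\ell/\sqrt S\rceil)$ blocks per item. We now ask one matrix to serve every block size.

### 6.1 Choice of the schedule

**Lemma 6.1.1.** *If a profile satisfies $\mathcal E\le(\ell/(4w))^2$, there is an admissible schedule with $2^h=16w^2$ and $c_j\le C_j$ for all $j\le h$.*

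*Proof.* Put $B_0:=w$ and $B_h:=1$. For $0<i<h$, let $B_i$ be $C_i$ rounded down to a power of two, with $\infty$ left unchanged. The hypothesis gives $w\le C_0$, so $B_i\le C_i$ for every $i$. The numbers $\mu_i:=w^2/(B_i^22^i)$ satisfy
$$\mu_0=1,\qquad\mu_h=\frac1{16},\qquad\sum_{0<i<h}\mu_i\le\frac14.$$

Define
$$c_j:=\min_{0\le i\le h}B_i\,2^{\max\{i-j,0\}}.$$
Then $c_j\le C_j$, $c_h=1$ and $c_{j-1}/c_j\in\{1,2\}$. Also $c_0=w$, because $\mu_i\le1$ implies $B_i2^i\ge w$. Declare $j$ a split level exactly when $c_{j-1}=2c_j$. This gives a schedule with the required values $c_j$.

To check admissibility, put $m_j:=w^2/(c_j^22^j)$. By the definition of $c_j$, we have $m_j=\max_i\mu_i2^{-|i-j|}$. Hence
$$\sum_{j=0}^hm_j\le2\mu_0+3\sum_{i\ge1}\mu_i<3.$$

At a split level, $m_j$ and $\theta_j$ both double. At a choice level, $m_j=m_{j-1}/2$ and
$$\theta_j=\frac{\theta_{j-1}}2+\log\cosh\frac{\theta_{j-1}}2\le\frac{\theta_{j-1}}2\Big(1+\frac{\theta_{j-1}}4\Big).$$
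Using $1/(1+t)\ge1-t$, we find in both cases that
$$\frac{m_j}{\theta_j}\ge\frac{m_{j-1}}{\theta_{j-1}}-\frac{m_{j-1}}4.$$
Since $m_0/\theta_0=1$, it follows that $m_h/\theta_h\ge1/4$. Thus $\theta_h\le4m_h=1/4$. ∎

### 6.2 Summary for all block sizes

**Theorem 6.2.1.** *(All block sizes) Fix a $(\rho,\rho')$-BAC, possibly noiseless. There are constants $c,A>0$ such that the following hold.*

1. *Every profile with $\mathcal E\le c$ is attained by a scheme with $O(K\log N)$ tests, decoding time $K^{1+o(1)}$ and success probability $1-o(1)$. Its blocks are the dyadic intervals of one fixed ordering of the tests.*
2. *If a scheme has $O(K\log N)$ tests and success probability bounded away from zero, then every profile it has satisfies $\mathcal E=O(1)$.*
3. *Let $\beta\ge1$, and require a matrix to be $(\lceil\beta\log N/\sqrt S\,\rceil,S)$-local for every power of two $S$. Then success probability bounded away from zero requires*
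$$M\ge cK(\log N)^{1+c/\beta^2}.$$
*In particular, $O(K\log N)$ tests require $\beta=\Omega(\sqrt{\log\log N})$. Conversely, $O(K\log N)$ tests suffice whenever $\beta\ge A\sqrt{\log\log N}$.*

*Proof.* Part 1 follows from Lemma 6.1.1 and Theorem 4.3.1. For $j>h$, each column lies in a single dyadic interval of length $2^j$.

For Part 2, Theorem 3.5.1 gives $X\le B$ for some constant $B\ge1$. Let $j_1$ be the least $j$ with $2^j>B$. For $j\ge j_1$, the minimum in the definition of $X$ must be attained by its second argument. These scales therefore contribute at most $B$ to $\mathcal E$. For $j<j_1$, the inequality $C_j\ge C_{j_1}$ bounds the $j$-th term of $\mathcal E$ by $2^{j_1-j}B$. Hence $\mathcal E=O(B^2)$.

For Part 3, take $C_j=\lceil\beta\ell2^{-j/2}\rceil$. Each term of $\mathcal E$ with $2^j\le\beta^2\ell^2$ lies between $1/(4\beta^2)$ and $1/\beta^2$. The remaining terms sum to at most $2/\beta^2$. No term exceeds $1$, so
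$$X=\mathcal E=\Theta\Big(\frac{\log(\beta\ell)}{\beta^2}\Big).$$
The lower bound follows from Theorem 3.5.1, and the upper bound from Part 1. ∎

## 7 Conclusions and Remarks

We determined the number of tests required by $(C,S)$-local matrices, up to constant factors in the prefactor and the exponent. Binary splitting and NEON are the two ends of the optimal curve $C\sqrt S=\Theta(\log N)$. No choice of local matrices, assignment of items to blocks, or decoder can shorten the blocks of NEON by more than a constant factor while keeping $C=O(1)$ and $M=O(K\log N)$.

For several block sizes, the criterion is that $\sum_j\log^2N/(C_j^22^j)$ be bounded. It is necessary, and it is sufficient after multiplying the $C_j$ by a constant. A matrix that lies on the optimal curve at each of the $\Theta(\log\log N)$ relevant scales pays a constant at each of them, which explains the factor $\sqrt{\log\log N}$.

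We have not determined the sharp constants in Theorem 5.3.1, or the behavior under noise in the window $c\log N<CS<A\log N$. For general profiles with large $\mathcal E$, Theorem 3.5.1 gives a lower bound that we do not claim to be tight.
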